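# Length of Quadratic Penalty Pathways and Straight-Line Complexity in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic penalty method for a linear program with $n$ variables generates a piecewise-linear pathway ending at the least-norm optimal solution $x^*$. We ask how far this pathway travels, and show that the central path bounds the answer. Suppose that $x^*\neq0$, impose the upper bound $\|x^*\|$ on every variable, and let $S$ be the straight-line complexity of the resulting program, summed over the variables. Then the pathway has length $O(\sqrt{S\log 2S})\,\|x^*\|$, and its motion is concentrated near at most $4S$ values of the objective gap. For arbitrary penalty weights, it follows that the length is $O(n\sqrt{\log 2n})\,\|x^*\|$ for totally unimodular matrices, and at most a polynomial in $n$ times $\|x^*\|$ for generalized networks. The exponent $1/2$ of $S$ cannot be lowered, and the upper bounds cannot be omitted.

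**Key Words.** Quadratic penalty functions, linear programming, piecewise-linear paths, central path, straight-line complexity, circuit imbalance.

## 1. Introduction

Pinar (Ref. 1), building on Madsen et al. (Ref. 2) and Mangasarian (Ref. 3), solved the linear program

$$\text{(P)}\qquad \min\ c^Tx,\quad \text{s.t. } Ax=b,\ x\ge0,$$

with $A$ an $m\times n$ matrix, by minimizing the dual penalty function

$$H(y,t)=t\,b^Ty+\tfrac12\|(-A^Ty-c)_+\|^2$$

for decreasing $t>0$. All minimizers $y_t$ give the same primal point $x_t=(-A^Ty_t-c)_+/t$, and this point solves

$$\text{(PB)}\qquad \min\ c^Tx+\tfrac t2\|x\|^2,\quad \text{s.t. } Ax=b,\ x\ge0.$$

The points $x_t$ trace a polygonal curve, which we call the *pathway*. It runs from the least-norm feasible point to the least-norm optimal solution $x^*$. We denote its Euclidean length by $\ell$ and put $R=\|x^*\|$. Unequal weights in the penalty amount to a positive rescaling of the variables, with lengths measured after the rescaling.

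Section 4.3 of Ref. 1 compares the penalty method with interior-point methods through their linear algebra and running times. The present paper compares the curves that the two methods follow. Can the pathway be long when the central path is easy to follow? A connection is not apparent, since the pathway typically runs along the boundary of the feasible region and depends on the scaling of the variables, while the central path does neither.

We measure the difficulty of the central path by the straight-line complexity $S$ of Allamigeon et al. (Ref. 4), taken after upper bounds $x_i\le U$ with $U\ge R$ have been added to (P). For a constant approximation factor and $U=O(R)$, our main result (Theorem 3.2) is

$$\ell=O\big(R\sqrt{S\log 2S}\big).$$

Section 4 deduces bounds in terms of interior-point iteration counts, in terms of the scaling-invariant circuit imbalance, and for generalized networks. The last two hold for all $b$, $c$ and penalty weights. Section 5 shows that the main bound is attained up to a power of $\log S$ by programs with $S$ exponential in $n$. It also shows that the bound fails without the upper bounds. Our bounds concern length only, and not the number of pieces or of Newton iterations.

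Earlier quantitative work on the pathway concerns the value of $t$ at which $x^*$ is reached and the rate of approach; see González-Sanz and Nutz (Ref. 5). Related regularization paths can have exponentially many pieces (Refs. 6, 7), so counting pieces is not a promising way to bound $\ell$. For general convex functions, the Tikhonov path can have infinite length, as shown by Torralba (Ref. 8) and by Bolte and Pauwels (Ref. 9). We know of no published polynomial bound on $\ell/R$ for the classes in Section 4.

Our model for a bound independent of $b$ and $c$ is the description of the central path by Vavasis and Ye (Ref. 10). Three tools in Section 3 are adapted from Ref. 4: the partition into constant and linearly shrinking variables, the use of the associated singular values, and their amortization over changes of the partition. Dadush et al. (Ref. 11) applied such tools to circuit diameters. The new steps here are to use them to show that entire sublevel sets are nearly stationary, and to convert that fact into a length bound.

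## 2. Pathways and Their Length

We assume throughout that (P) has an optimal solution, with value $v^*$, and that $R>0$. If $R=0$, the pathway is a point. Let $P$ be the feasible region, and let $s=A^Ty^*+c\ge0$ be an optimal dual slack vector. On $P$ we have

$$\operatorname{gap}(x):=c^Tx-v^*=s^Tx .$$

**2.1. Parametrization by the Gap.** Put $\lambda=1/t$ and write $x(\lambda)$ for $x_t$. This is the projection of $-\lambda c$ onto $P$, a description that also covers $\lambda=0$. The map $\lambda\mapsto x(\lambda)$ is continuous, has finitely many affine pieces, and equals $x^*$ for large $\lambda$ (Refs. 1, 3). Adding the optimality conditions at two parameters gives

$$\|x(\lambda)-x(\lambda')\|^2\le(\lambda-\lambda')\,[\operatorname{gap}(x(\lambda'))-\operatorname{gap}(x(\lambda))].\tag{1}$$

Thus the gap is nonincreasing in $\lambda$, and the pathway is at rest wherever the gap is constant.

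For $\gamma\ge0$, let $x^\gamma$ be the least-norm point of $\{x\in P:\operatorname{gap}(x)\le\gamma\}$, and put $\phi(\gamma)=\frac12\|x^\gamma\|^2$. Since $x(\lambda)$ minimizes $\frac12\|x\|^2+\lambda\operatorname{gap}(x)$ over $P$, it equals $x^\gamma$ for $\gamma=\operatorname{gap}(x(\lambda))$. Hence $x^\gamma$ traverses the pathway as $\gamma$ decreases to zero, and $\|x^\gamma\|\le R$.

**2.2. Length within One Scale.** For $k\in\mathbb Z$, let $\ell_k$ be the length of the part of the pathway on which $2^k\le\operatorname{gap}\le2^{k+1}$. Put $e_k=\phi(2^{k-1})-\phi(2^k)\ge0$. Then

$$\ell=\sum_k\ell_k,\qquad \sum_k e_k\le R^2/2.\tag{2}$$

**Lemma 2.1.** For every $k$, we have $\ell_k^2\le2e_k$.

**Proof.** If $\operatorname{gap}(x(0))\le2^k$, then $\ell_k=0$. Otherwise, the part in question corresponds to a parameter interval $[\lambda',\lambda]$ with $\operatorname{gap}(x(\lambda))=2^k$. By (1), the squared speed is at most the rate of decrease of the gap. The Cauchy–Schwarz inequality then gives $\ell_k^2\le(\lambda-\lambda')2^k\le\lambda2^k$. Comparing the minimizer $x(\lambda)$ with $x^{2^{k-1}}$, we get

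$$\phi(2^k)+\lambda2^k\le\phi(2^{k-1})+\lambda2^{k-1}.$$

Hence $\lambda2^k\le2e_k$. ∎

By (2), it remains to show that $e_k$ is negligible on all but a few scales.

## 3. Comparison with the Central Path

Fix $U\ge R$ and put $P_U=\{x\in P:x_i\le U\text{ for all }i\}$. This set contains the pathway. Define

$$u_i(\gamma)=\max\{x_i: x\in P_U,\ \operatorname{gap}(x)\le\gamma\},\qquad\gamma\ge0.$$

The functions $u_i$ are concave, nondecreasing and piecewise linear, with values in $[0,U]$. They are the $x$-coordinates of the *max central path* of the bounded program, which approximates its central path within a factor $O(n)$ whenever the latter exists (Ref. 4, Lemma 1.2).

For $\eta\in(0,1]$, the *straight-line complexity* $\mathrm{SLC}_\eta(u_i)$ is the least number of pieces of a continuous piecewise-linear function $h$ on $[0,\infty)$ with $\eta u_i\le h\le u_i$ (Refs. 4, 12). Fix $\eta$ and put

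$$S=\sum_{i=1}^n\mathrm{SLC}_\eta(u_i)\ \ge n,\qquad \Gamma=2/\eta.$$

If $u_i$ vanishes at some $\gamma>0$, concavity shows that $x_i=0$ on $P_U$. Deleting such a variable changes neither $P_U$ nor the pathway, and it decreases $n$ and $S$. We may therefore assume in this section that $u_i(\gamma)>0$ for all $i$ and all $\gamma>0$.

**3.1. Staircases.** A *staircase* is a positive continuous function on $(0,\infty)$ which, between finitely many *corners*, is either constant or proportional to $\gamma$.

**Lemma 3.1.** There are staircases $w_1,\dots,w_n$ with $w_i\le u_i\le\Gamma w_i$ that have at most $2(S-n)$ corners in total.

**Proof.** Drop the index $i$. Let $h$ attain $p=\mathrm{SLC}_\eta(u)$, with pieces starting at $0=\gamma_0<\dots<\gamma_{p-1}$. Its last piece is constant, because $h$ is bounded. Define

$$w(\gamma)=\max\{u(\gamma_{j-1}),\ (\gamma/\gamma_j)\,u(\gamma_j)\}\quad\text{on }[\gamma_{j-1},\gamma_j],$$

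and $w=u(\gamma_{p-1})$ beyond $\gamma_{p-1}$. Since $u$ is nondecreasing and $u(\gamma)/\gamma$ is nonincreasing, $w\le u$, with equality at every $\gamma_j$. In particular, $w$ is continuous.

On $[\gamma_{j-1},\gamma_j]$ we have $h(\gamma)\le h(\gamma_{j-1})+(\gamma/\gamma_j)h(\gamma_j)\le2w(\gamma)$. On the last piece we have $h\le w$. Thus $u\le\Gamma w$, and $w$ has at most $2(p-1)$ corners. ∎

**3.2. Critical Gaps.** Consider an interval between consecutive corners of the $w_i$. Let $B$ index the staircases that are constant there, and let $N$ index the others. Put

$$D(\gamma)=\operatorname{diag}(w(\gamma)),\qquad V(\gamma)=\ker\big(AD(\gamma)\big).$$

Choose an orthonormal basis $\{v^j\}$ of $V(\gamma)$ that diagonalizes the quadratic form $\|v_N\|^2$. The vectors $v^j_N$ are then pairwise orthogonal, and so are the vectors $v^j_B$. Define

$$\rho_j(\gamma)=\|v_N^j\|/\|v_B^j\|\in[0,\infty].$$

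If $\alpha\gamma$ lies in the closure of the same interval, the vectors $(v_B^j,v_N^j/\alpha)$ form an orthogonal basis of $V(\alpha\gamma)$ that again diagonalizes the form. Therefore,

$$\rho_j(\alpha\gamma)=\rho_j(\gamma)/\alpha.\tag{3}$$

Call $\gamma$ *critical* if it is a corner, or if $\rho_j(\gamma)=1$ for some $j$.

**Lemma 3.2.** There are fewer than $4S$ critical gaps.

**Proof.** Let $\nu(\gamma)\in\{0,\dots,n\}$ be the number of ratios $\rho_j(\gamma)$ exceeding one. Equivalently, it is the number of eigenvalues of the form exceeding $1/2$. By (3), $\nu$ is nonincreasing on each interval and drops at every critical gap inside it.

Suppose that $q$ staircases have a corner at $\gamma$. The partitions to the left and to the right define two forms on the same space $V(\gamma)$, and their difference has rank at most $q$. By eigenvalue interlacing, the two counts differ by at most $q$.

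The total increase of $\nu$ is thus at most $2(S-n)$, so there are at most $n+2(S-n)$ drops. Including the corners, there are at most $4S-3n$ critical gaps. ∎

Let $\Sigma$ consist of the critical gaps and the number $1$, so that $1\le|\Sigma|\le4S$. Put

$$\epsilon(\gamma)=\max_{\sigma\in\Sigma}\ \min\{\gamma/\sigma,\ \sigma/\gamma\}.$$

The next theorem does not involve the penalty. It says that, away from $\Sigma$, every point of a sublevel set is close to a feasible point with a much smaller gap.

**Theorem 3.1.** Let $\gamma>0$ and $\delta=\Gamma n^{3/2}\epsilon(\gamma)$. For every $x\in P_U$ with $\operatorname{gap}(x)\le\gamma$, there is $x'\in P$ such that

$$\operatorname{gap}(x')\le2\delta\gamma,\qquad\|x'-x\|_\infty\le2\delta U.$$

**Proof.** Write $\epsilon=\epsilon(\gamma)$. If $\epsilon=1$, take $x'=x$. Otherwise, the interval $(\epsilon\gamma,\gamma/\epsilon)$ contains no critical gap. One partition $(B,N)$ is then valid throughout it, and by (3) each $\rho_j(\gamma)$ is either at most $\epsilon$ or at least $1/\epsilon$.

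Write $w=w(\gamma)$ and $D=D(\gamma)$. For every $\gamma'>0$, we have $s_iw_i(\gamma')\le s_iu_i(\gamma')\le\gamma'$ and $w_i(\gamma')\le U$. Using these inequalities at $\epsilon\gamma$, $\gamma$ and $\gamma/\epsilon$ gives

$$s_iw_i\le\epsilon\gamma,\quad w_i\le U\quad(i\in B);\qquad s_iw_i\le\gamma,\quad w_i\le\epsilon U\quad(i\in N).\tag{4}$$

Both $x$ and $x^*$ lie between $0$ and $\Gamma w$. Hence $v=D^{-1}(x-x^*)\in V(\gamma)$ satisfies $\|v\|\le\Gamma\sqrt n$. Split $v=v'+v''$, where $v'$ is spanned by the $v^j$ with $\rho_j\ge1/\epsilon$ and $v''$ by the others. Put $a=\epsilon\Gamma\sqrt n=\delta/n$. The orthogonality relations give

$$\|v'\|\le a/\epsilon,\qquad\|v''\|\le a/\epsilon,\qquad\|v'_B\|\le a,\qquad\|v''_N\|\le a.\tag{5}$$

Now define

$$\tilde x=x-Dv'=x^*+Dv''.$$

Clearly $A\tilde x=b$. Using the first expression on $B$ and the second on $N$, we obtain $\tilde x\ge-aw$. By (4) and (5), for every $i$,

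$$w_i|v_i'|\le aU,\qquad s_iw_i|v_i''|\le a\gamma.$$

Consequently $\|\tilde x-x\|_\infty\le aU$ and $s^T\tilde x=s^TDv''\le\delta\gamma$.

It remains to restore nonnegativity. Let $z$ be the average of $n$ points attaining $u_1(\gamma),\dots,u_n(\gamma)$. Then $z\in P_U$, $s^Tz\le\gamma$ and $z\ge w/n$. Hence

$$x'=(\tilde x+\delta z)/(1+\delta)$$

belongs to $P$. Its gap is at most $2\delta\gamma$, and $\|x'-x\|_\infty\le aU+\delta U\le2\delta U$. ∎

**3.3. Length of the Pathway.** We now combine Theorem 3.1 with Lemma 2.1. Put $\Lambda=4n^2U/(\eta R)$.

**Theorem 3.2.** For every $U\ge R$ and $\eta\in(0,1]$,

$$\ell\le12\,R\,\sqrt{S\,\log_2\frac{32\,n^2SU}{\eta R}}.\tag{6}$$

Moreover, let $r\ge1$ be an integer. The part of the pathway on which the gap differs from every element of $\Sigma$ by a factor of at least $2^{r+1}$ has length at most $40RS\sqrt{\Lambda2^{-r}}$.

**Proof.** Apply Theorem 3.1 with $\gamma=2^k$ and $x=x^\gamma$. If $\delta\le1/4$, then $\operatorname{gap}(x')\le\gamma/2$, and so

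$$e_k\le R\big(\|x^{\gamma/2}\|-\|x^\gamma\|\big)\le R\|x'-x^\gamma\|\le2\sqrt n\,\delta UR.$$

If $\delta>1/4$, the last expression exceeds $R^2/2$ and still bounds $e_k$. Thus, for every $k$,

$$e_k\le\Lambda R^2\,\epsilon(2^k).\tag{7}$$

Call $k$ *near* if $|k-\log_2\sigma|<r$ for some $\sigma\in\Sigma$, and *far* otherwise. For each $\sigma$, sum two geometric series. Lemma 2.1 and (7) then yield

$$\sum_{k\text{ far}}\ell_k\le R\sqrt{2\Lambda}\cdot4S\cdot\frac{2\cdot2^{-r/2}}{1-2^{-1/2}}\le40RS\sqrt{\Lambda2^{-r}}.$$

This proves the second assertion.

There are at most $8rS$ near indices. By Lemma 2.1, (2) and the Cauchy–Schwarz inequality, they contribute at most $R\sqrt{8rS}$. Take $r=\lceil\log_2(4S\Lambda)\rceil$, and let $L=\log_2(8S\Lambda)$, which is the logarithm in (6). Since $r\le L$ and $L\ge5$,

$$\ell\le R\sqrt S\,(\sqrt{8L}+20)\le12R\sqrt{SL}.\qquad∎$$

The size of $U$ enters (6) explicitly only through the logarithm. In particular, if $P$ is bounded, one may choose $U$ with $P_U=P$ and use the straight-line complexity of (P) itself.

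## 4. Consequences

**4.1. Interior-Point Trajectories.** Write $\min\{c^Tx:x\in P_U\}$ in standard form, adding slack variables for the nonredundant upper bounds. It has $\bar n\le2n$ variables $\bar x$, with dual slacks $\bar s$.

Suppose that a method follows a polygonal curve of $T\ge1$ segments consisting of primal-dual feasible pairs. Suppose that the duality gap $g=\bar x^T\bar s$ decreases strictly from $g_0$ to $0$ along it, and that

$$\bar x_i\bar s_i\ge\theta g/\bar n\quad\text{for all }i,\qquad g_0\ge\max_{x\in P_U}\operatorname{gap}(x),\tag{8}$$

where $\theta\in(0,1]$. The first condition is the usual wide neighborhood of the central path.

**Corollary 4.1.** Under these assumptions,

$$\ell=O\Big(R\sqrt{nT\log\big(2nTU/(\theta R)\big)}\Big).$$

**Proof.** We argue as in Ref. 4. The duality gap is affine on each segment, so $\bar x_i$ is a piecewise-linear function of $g$. Since the primal gap is at most $g$, we have $\bar x_i(g)\le u_i(g)$ for $i\le n$.

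Let $g>0$. A point $x\in P_U$ with $\operatorname{gap}(x)\le g$ has duality gap at most $2g$ against $\bar s(g)$. Hence $x_i\le2g/\bar s_i(g)\le4n\bar x_i(g)/\theta$. By (8), $u_i$ is constant beyond $g_0$, and we extend $\bar x_i$ by a constant there. Thus $S\le n(T+1)$ for $\eta=\theta/(4n)$, and (6) applies. ∎

**4.2. Circuit Imbalance.** An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. The circuit imbalance $\kappa(A)$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector $g$; we set $\kappa(A)=1$ if $\ker A=\{0\}$. Let $\kappa^*$ be the infimum of $\kappa(A\Delta)$ over positive diagonal matrices $\Delta$ (Ref. 13).

**Corollary 4.2.** For all $b$, $c$ and penalty weights,

$$\ell=O\big(Rn\sqrt{\log(2n\kappa^*)}\big).$$

For a totally unimodular matrix with arbitrary weights, $\ell=O(Rn\sqrt{\log2n})$.

**Proof.** Take $U=R$. We bound $S$ by approximating the $u_i$ with circuits, an idea from Ref. 14. Rescaling the variables, together with their upper bounds, multiplies each $u_i$ by a constant. In estimating $S$, we may therefore assume that $\kappa=\kappa(A)\le2\kappa^*$.

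Fix $i$. Call an elementary vector $g$ *admissible* if $g_i>0$ and $x^*+g\in P_U$. Its *type* is the first index $j$ of its support at which $s_j$ is largest. By complementary slackness, every term of $s^Tg$ is nonnegative. Hence

$$s_jg_i/\kappa\le s^Tg\le n\kappa s_jg_i.\tag{9}$$

Let $M_j$ be the largest $g_i$ over admissible vectors of type $j$, or zero if there are none. Put

$$f_j(\gamma)=\min\{M_j,\gamma/s_j\},\qquad f=x_i^*+\sum_jf_j,$$

with $f_j=M_j$ if $s_j=0$. The function $f$ has at most $n+1$ pieces.

Shorten a vector attaining $M_j$ until $g_i=f_j(\gamma)/(n\kappa)$. By (9), the point $x^*+g$ has gap at most $\gamma$. Thus $u_i\ge x_i^*+f_j/(n\kappa)$ for every $j$, and $u_i\ge f/(n^2\kappa)$.

Conversely, let $x$ attain $u_i(\gamma)$. The vector $x-x^*$ is a sum of at most $n$ elementary vectors that conform to it in sign (Ref. 15). Each summand $g$ satisfies $x^*+g\in P_U$, so $s^Tg\ge0$, and therefore $s^Tg\le\gamma$. By (9), $g_i\le\kappa\max_jf_j(\gamma)$. Hence $u_i\le n\kappa f$.

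It follows that $S\le n(n+1)$ for $\eta=n^{-3}\kappa^{-2}$, and (6) gives the bound. Totally unimodular matrices have $\kappa=1$, and weights do not change $\kappa^*$. ∎

**4.3. Generalized Networks.** Suppose that each column of $A$ has exactly two nonzero entries, of opposite signs. Then (P) is a minimum-cost generalized flow problem, and $\kappa^*$ may be arbitrarily large.

We use the following result of Dadush et al. (Ref. 14; see also Ref. 12). There is a polynomial $p$ such that, for every such problem with $n$ arcs and a finite optimum, each coordinate of the primal max central path has $\mathrm{SLC}_{1/p(n)}$ at most $p(n)$.

**Corollary 4.3.** For generalized networks, $\ell/R$ is bounded by a polynomial in $n$ that does not depend on the gains, $b$, $c$ or the penalty weights.

**Proof.** Weights preserve the sign pattern of $A$. Take $U=R$. For each $i$, add the equation $x_i+\hat x_i=U$ with $\hat x_i\ge0$. Substitute $U-\hat x_i$ for $x_i$ in the original row where $x_i$ has a positive coefficient. Every column now has one positive and one negative entry, so $P_U$ is described by a generalized network with $2n$ arcs. Thus $S\le np(2n)$ for $\eta=1/p(2n)$, and (6) applies. ∎

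## 5. Sharpness of the Bound

To attain (6), the quantities $e_k$ must be of comparable size on about $S$ scales. This calls for a constraint that behaves like the logarithm of the gap. We build one by repeated folding, in the spirit of Ben-Tal and Nemirovski (Ref. 16) and of the recursion with sums and minima of Allamigeon et al. (Ref. 17).

**5.1. A Logarithm from Few Inequalities.** Let $k\ge2$ be even, and put

$$K=2^k,\qquad\mu=16K^2,\qquad\beta=1+1/\mu,\qquad r_l=\mu^{4\cdot2^l}.$$

For $p,q\ge0$, let $F_0(p,q)=p$ and $G_0(p,q)=q$. For $0\le l<k$, put $p'=p+q/r_l$ and $q'=\min\{q,r_lp\}$, and define

$$\begin{aligned}F_{l+1}(p,q)&=\min\{F_l(p',q'),\ 2^lp+G_l(p',q')/r_l\},\\ G_{l+1}(p,q)&=\min\{r_lF_l(p',q'),\ 2^lq+G_l(p',q')\}.\end{aligned}$$

These functions are nondecreasing and positively homogeneous.

**Lemma 5.1.** Let $0\le l\le k$, $p>0$ and $q=\mu^ip$, where $i$ is odd and $0<i<4\cdot2^l$. With $j=\lceil i/4\rceil$,

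$$1\le\frac{F_l(p,q)}{jp}\le\beta^l,\qquad1\le\frac{G_l(p,q)}{(2^l+1-j)q}\le\beta^l.$$

**Proof.** The case $l=0$ is immediate. For the step from $l$ to $l+1$, put $M=2^l$ and $r=r_l$, and write $X\approx Y$ for $Y\le X\le\beta^{l+1}Y$. Note that $\mu\ge2M$.

*Case 1: $i<4M$.* Here $j\le M$, $q'=q$ and $p\le p'\le\beta p$. Monotonicity, homogeneity and the induction hypothesis give

$$F_l(p',q')\approx jp,\qquad G_l(p',q')\approx(M+1-j)q.$$

In $F_{l+1}$, the second term is at least $Mp\ge jp$, so $F_{l+1}\approx jp$. In $G_{l+1}$, the second term is $\approx(2M+1-j)q$, and the first is at least $rp\ge\mu q\ge2Mq$. Hence $G_{l+1}\approx(2M+1-j)q$.

*Case 2: $i>4M$.* Here $j>M$, $q'=rp$ and $q/r\le p'\le\beta q/r$. The pair $(q/r,rp)$ has ratio $\mu^{8M-i}$, and $\lceil(8M-i)/4\rceil=2M+1-j$. Therefore,

$$F_l(p',q')\approx(2M+1-j)q/r,\qquad G_l(p',q')\approx(j-M)rp.$$

In $F_{l+1}$, the second term is $\approx jp$, and the first is at least $q/r\ge\mu p\ge jp$. In $G_{l+1}$, the first term is $\approx(2M+1-j)q$, and the second is at least $Mq\ge(2M+1-j)q$. Both claims follow. ∎

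Since $K(\beta^k-1)\le2kK/\mu\le1/8$, we obtain

$$\lceil i/4\rceil\le F_k(1,\mu^i)\le\lceil i/4\rceil+1/8\qquad(i\text{ odd},\ 0<i<4K).\tag{10}$$

For a given input $(p_k,q_k)\ge0$, consider the following system in $4k+2$ nonnegative variables, where $0\le l<k$:

$$\begin{gathered}p_l\le p_{l+1}+q_{l+1}/r_l,\qquad q_l\le q_{l+1},\qquad q_l\le r_lp_{l+1},\\ f_{l+1}\le f_l,\qquad f_{l+1}\le2^lp_{l+1}+g_l/r_l,\\ g_{l+1}\le r_lf_l,\qquad g_{l+1}\le2^lq_{l+1}+g_l,\\ f_0\le p_0,\qquad g_0\le q_0.\end{gathered}\tag{11}$$

It has $7k+2$ inequalities. By monotonicity and induction, it implies $f_l\le F_l(p_l,q_l)$ and $g_l\le G_l(p_l,q_l)$, and equality can be attained throughout. Thus the largest feasible output $f_k$ is $F_k(p_k,q_k)$.

**5.2. A Pathway that Attains the Bound.**

**Theorem 5.1.** For every even $k\ge2$, there are a linear program with $n=22k+14$ variables and a number $U\in[R,2R]$ such that, for $\eta=1/2$,

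$$S=O(k^22^k),\qquad\ell\ge2^{k/2}R/5.$$

**Proof.** Take two copies of (11), with inputs $(1,\xi)$ and $(1,\mu^2\xi)$, and denote their outputs by $f$ and $\tilde f$. Minimize $\xi$ subject to these systems, to $\xi,h,z\ge0$, and to

$$\xi\le\mu^{4K},\qquad h\ge3K-f,\qquad h+z/\sqrt K\ge3K+1-\tilde f.$$

Adding slack variables gives a standard form with $22k+14$ variables. Put $U=3K+2$.

Call all variables other than $h$ and $z$ auxiliary. They are bounded on the feasible points with $h,z\le U$. Rescale them by a common factor so that the auxiliary vector has norm at most $1/4$ on those points. The letter $\xi$ continues to denote the unscaled quantity.

The point with $h=3K+1$ and all other nonslack variables zero is feasible. Hence $\operatorname{gap}=\xi$ and $R\le U$.

*Length.* Let $\gamma=\mu^i$, with $i$ odd and $1\le i\le4K-3$. Put $F=F_k(1,\mu^i)$ and $\tilde F=F_k(1,\mu^{i+2})\ge F$. The feasible points of gap at most $\gamma$ project onto the planar set

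$$Y=\{(h,z)\ge0:\ h\ge3K-F,\ \ h+z/\sqrt K\ge3K+1-\tilde F\}.$$

The least-norm point of $Y$ is

$$h_0=3K-F,\qquad z_0=\sqrt K\,(1+F-\tilde F)_+.$$

This is clear if $z_0=0$. Otherwise both constraints are tight, and their multipliers $h_0-\sqrt Kz_0$ and $\sqrt Kz_0$ are nonnegative, because $\sqrt Kz_0\le K\le h_0$.

The point $(h_0,z_0)$ extends to a feasible point of gap at most $\gamma$ with squared norm at most $h_0^2+z_0^2+1/16$. The $(h,z)$-part of $x^\gamma$ lies in $Y$ and obeys the same bound on its squared norm. By the projection inequality for $Y$, it lies within $1/4\le\sqrt K/8$ of $(h_0,z_0)$.

By (10), $z_0\ge\frac78\sqrt K$ for $i\equiv1\pmod4$, and $z_0\le\frac18\sqrt K$ for $i\equiv3\pmod4$. Each of the $2K-2$ passages between consecutive values of $i$ therefore has length at least $\sqrt K/2$. Hence

$$\ell\ge(K-1)\sqrt K\ge\sqrt K\,R/5.$$

Also $R\ge h_0\ge2K-1/8$, so $U\le2R$.

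*Complexity.* The upper bounds on the auxiliary variables are redundant in $P_U$. Up to scaling, $P_U$ is thus given by the inequalities above together with $h,z\le U$. Every breakpoint of a function $u_i$ is the $\xi$-coordinate of a vertex of this polytope.

Clear denominators, noting that $\sqrt K$ is an integer. Level $l$ contributes $O(1)$ rows of norm $\mu^{O(2^l)}$. The other rows, apart from bounds on single variables, number $O(1)$ and have norm $\mu^{O(1)}$. By Hadamard's inequality and Cramer's rule, the positive breakpoints lie in $[\mu^{-O(K)},\mu^{4K}]$.

Interpolate $u_i$ at zero and at the powers of two covering this range. Since $u_i(2\gamma)\le2u_i(\gamma)$, the interpolant lies between $u_i/2$ and $u_i$. It has $O(K\log\mu)=O(Kk)$ pieces. Summing over the variables gives $S=O(Kk^2)$. ∎

On these programs, the right-hand side of (6) exceeds $\ell$ by a factor $O(k^{3/2})$, which is polylogarithmic in $S$. In particular, no bound of the form $\ell\le\operatorname{poly}(n)\,S^\alpha R$ holds with $\alpha<1/2$.

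**5.3. Role of the Upper Bounds.** The last result shows that the max central path of a program with unbounded feasible region, taken without added upper bounds, gives no information about $\ell/R$.

**Theorem 5.2.** For every program (P) with $R>0$, there is a program with three more variables that has the following properties.

(i) Each coordinate of its primal max central path, taken without upper bounds, is linear in $\gamma$ or identically $+\infty$.

(ii) Its ratio $\ell/R$ is at least one sixth of that of (P).

**Proof.** Scale $b$ so that $R=1$, and choose $\varepsilon>0$ with $x(1/\varepsilon)=x^*$. Consider

$$\min\ s^T\hat x+\varepsilon\tau,\quad\text{s.t. } A\hat x=\tau b,\quad\tau+\zeta-\zeta'=1,\quad\hat x,\tau,\zeta,\zeta'\ge0.$$

The optimal value is zero. The pairs $(\hat x,\tau)$ form a cone $C$, and $\zeta,\zeta'$ are unbounded on every sublevel set. This proves (i). The least-norm optimal solution has $\zeta=1$ and all other entries zero, so its norm is one.

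After $\zeta$ and $\zeta'$ are eliminated, the new pathway minimizes over $C$ the function

$$\lambda(s^T\hat x+\varepsilon\tau)+\tfrac12\big(\|\hat x\|^2+\tau^2+(1-\tau)^2\big).$$

For $0\le\nu\le1/\varepsilon$, put

$$x=x(\nu),\qquad\tau=\big(2+\|x\|^2+\nu s^Tx+\nu\varepsilon\big)^{-1},\qquad\lambda=\tau\nu.$$

The gradient at $(\tau x,\tau)$ is $\big(\tau(x+\nu s),\ \lambda\varepsilon+2\tau-1\big)$. For any $(\hat x_1,\tau_1)\in C$, we have

$$(x+\nu s)^T\hat x_1\ge\tau_1(x+\nu s)^Tx.$$

This follows from the optimality of $x(\nu)$ if $\tau_1>0$, and from nonnegativity if $\tau_1=0$. By the choice of $\tau$, the gradient is therefore nonnegative on $C$ and vanishes on $(\tau x,\tau)$. So this point is the minimizer for $\lambda$.

Since $\lambda$ determines the minimizer, it determines $\nu=\lambda/\tau$. The continuous map $\nu\mapsto\lambda$ is thus injective, and hence monotone. Comparing $x(\nu)$ with $x^*$ gives $\frac12\|x\|^2+\nu s^Tx\le\frac12$, so $\tau\ge1/4$. It follows that

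$$\|dx\|\le4\big(\|d(\tau x)\|+|d\tau|\big)\le4\sqrt2\,\|d(\tau x,\tau)\|.$$

As $\nu$ runs through $[0,1/\varepsilon]$, the point $x$ traverses the whole original pathway. Since $4\sqrt2<6$, this proves (ii). ∎

Applied to the programs of Theorem 5.1, this construction gives exponentially long pathways although every coordinate of the unrestricted max central path has straight-line complexity one.
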